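# THE CENTRES OF STAR-SHAPED POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract:** A centre of a function on $\mathbb R^n$ is a point that lies under the kernel of its epigraph. We prove that, for $n\ge 2$, a nonempty closed convex set is the set of centres of a polynomial if and only if it is semialgebraic and its extreme points form a set of dimension at most $n-2$. Thus every polytope occurs and a ball does not. The closure of the set of centres of any locally Lipschitz semialgebraic function on $\mathbb R^n$ satisfies the same condition. In two variables, the least degree needed to obtain a given convex polygon as this closure is twice the number of directions of its sides.

**Key words:** *star-shaped function, radiant function, kernel, polynomial, semialgebraic set, extreme point*

**Mathematics Subject Classification:** *26B25, 52A30, 14P10*

## 1 Introduction

The subject of this paper is the set of points with respect to which a polynomial is star-shaped.

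The kernel $\operatorname{kern}U$ of a set $U$ consists of the points that can be joined to every point of $U$ by a segment in $U$. Following Rubinov and Shveidel [14], we call $f:\mathbb R^n\to\mathbb R$ star-shaped if $\operatorname{kern}\operatorname{epi}f\ne\emptyset$. We call $x$ a *centre* of $f$ if $(x,\gamma)\in\operatorname{kern}\operatorname{epi}f$ for some $\gamma$, that is,

$$f(\lambda y+(1-\lambda)x)\le\lambda f(y)+(1-\lambda)\gamma,\qquad y\in\mathbb R^n,\ \lambda\in[0,1].\tag{1.1}$$

Equivalently, $f(x+\cdot)-\gamma$ is radiant. The centres form a convex set $\operatorname{cen}f$. It is the set $\pi(\operatorname{kern}\operatorname{epi}f)$ of [14, Section 6], where a centre serves as the origin both in the differential test for star-shapedness and in the representation by min-type functions.

When a Lipschitz function is restricted to a bounded open convex set, every point of that set is a centre (see the proof of [14, Corollary 6.1]). The centres of a polynomial are therefore governed by its behaviour at infinity. In one variable, either all points are centres or none is. In two variables this is no longer so: the centres of $(1+3y_1^2)(1+3y_2^2)$ are the points of the open square $(-1,1)^2$ and the midpoints of its four sides. Which sets can occur?

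We answer this question up to closure, in every dimension $n\ge2$. A nonempty closed convex set $C$ is the closure of the set of centres of a polynomial if and only if

$$C\ \text{ is semialgebraic and }\ \dim\operatorname{ext}C\le n-2.\tag{1.2}$$

In that case $C$ itself is the set of centres of a polynomial, and so is its interior, if nonempty (Theorem 5.1). We do not classify the possible sets between these two.

The first part of the paper proves that (1.2) is necessary, even for locally Lipschitz semialgebraic functions. The set of centres is cut out by the vertical limits of tangent planes to the graph, and we show that the normals of these limits are nowhere dense in the sphere. This statement is in the spirit of the Sard theorem at infinity [11] and of the dimension estimates for limits of tangent planes in [6].

The second part proves sufficiency. The difficulty is that the boundary of $C$ may consist of pieces of different algebraic hypersurfaces. One polynomial must reproduce the supporting planes of each piece exactly, without imposing those of its algebraic continuation. We construct a polynomial whose relevant tangent planes all come from a thin layer going to infinity, and we prescribe their normals and their positions separately. The last section finds the least degree for polygons.

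The closest earlier question is which convex sets are kernels of nonconvex sets. It was studied by Post [13], Klee [10] and Breen [3] (see also the survey [8]). There, in dimension at least two, every compact convex set occurs. Kernels of compact semialgebraic sets have been examined from the computational side in [7, 15]. We know of no earlier description of the centres of polynomials.

Throughout the paper $n\ge2$, and our notation is as follows:

$\mathbb S$ is the unit sphere of $\mathbb R^n$, and $B(x,r)$ is an open ball;

$\operatorname{cl}C$, $\operatorname{int}C$, $\partial C$ and $\operatorname{ext}C$ are the closure, interior, boundary and set of extreme points of $C$;

$s_C(\nu)=\sup_{x\in C}\langle\nu,x\rangle$ is the support function of $C$;

$\dim$ is the dimension of a semialgebraic set, with $\dim\emptyset=-1$;

a *form* is a homogeneous polynomial.

## 2 Centres and Tangent Planes

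At a point $y$ where $f$ is differentiable we put

$$Q(y)=\langle\nabla f(y),y\rangle-f(y),\qquad T_y(x)=\langle\nabla f(y),x\rangle-Q(y).$$

The graph of $T_y$ is the tangent plane at $y$. The next statement is a variant of [14, Theorem 6.1].

**Proposition 2.1** *Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz, and of class $C^1$ on an open set $Y$ whose complement has measure zero. Then $x\in\operatorname{cen}f$ if and only if $\sup_{y\in Y}T_y(x)<+\infty$.*

*Proof.* Necessity. Equality holds in (1.1) at $\lambda=1$. Differentiating there gives $T_y(x)\le\gamma$. This uses only differentiability at $y$.

Sufficiency. Let $T_y(x)\le\gamma$ on $Y$, and write $y_\lambda=\lambda y+(1-\lambda)x$. For almost every $y$ we have $y_\lambda\in Y$ for almost all $\lambda$. The locally Lipschitz function $\lambda\mapsto(f(y_\lambda)-\gamma)/\lambda$ on $(0,1]$ then has derivative $(\gamma-T_{y_\lambda}(x))/\lambda^2\ge0$ almost everywhere. This gives (1.1) for such $y$ and $\lambda>0$, and continuity gives the remaining cases. □

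We shall use the following standard facts (see [1, 4]).

**(F1)** Sets and functions defined from semialgebraic data by first-order formulas are semialgebraic. In particular, $\operatorname{cen}f$ is semialgebraic if $f$ is. A semialgebraic family of nonempty sets has a semialgebraic selection.

**(F2)** A nonempty semialgebraic set $X$ is a finite union of smooth semialgebraic manifolds, and $\dim(\operatorname{cl}X\setminus X)<\dim X$. A semialgebraic map on an open set is $C^1$ outside a closed semialgebraic set of smaller dimension.

**(F3)** A semialgebraic function of $\delta>0$ has a Puiseux expansion at $0$, and hence a finite or infinite limit. If it is positive, it exceeds some power $\delta^L$ for small $\delta$. If it tends to zero, it is less than some positive rational power of $\delta$ for small $\delta$.

**(F4)** A relatively open semialgebraic subset of a semialgebraic set $X$ is a finite union of sets $\{x\in X:q_1(x)>0,\dots,q_k(x)>0\}$ with polynomial $q_j$ [1, Theorem 2.7.2].

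**(F5)** Let $Z\subset\mathbb R^n$ be semialgebraic of dimension $r$. The gradients of any generators of the ideal of polynomials vanishing on $Z$ have rank $n-r$ at all points of $Z$ outside a semialgebraic set of dimension less than $r$ [1, Sections 2.8 and 3.3].

We now express (1.2) through normals. Let $C$ be a closed convex semialgebraic set with nonempty interior. Denote by $\partial_0C$ the set of points near which $\partial C$ is a $C^2$ hypersurface. By (F2) it is open and dense in $\partial C$. Let $\nu_C:\partial_0C\to\mathbb S$ be the outer normal, and put $A_C=\nu_C(\partial_0C)$.

**Lemma 2.1** *Let $C$ be a closed convex semialgebraic set with nonempty interior. Then*

1) *for each $x\notin C$ there is $\nu\in A_C$ with $\langle\nu,x\rangle>s_C(\nu)$;*

2) *$\dim\operatorname{ext}C\le n-2$ if and only if $\dim A_C\le n-2$.*

*Proof.* 1) The open segments from $x$ to the interior points of $C$ fill an open set that meets $\partial C$. One of them therefore passes through a point $a\in\partial_0C$, and $\nu=\nu_C(a)$ is as required.

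2) Suppose that $d\nu_C$ has rank $n-1$ at some point. Then $\dim A_C=n-1$, and $\nu_C$ is injective near that point. Since $\nu_C$ is constant along segments of the boundary, all nearby boundary points are extreme. Hence $\dim\operatorname{ext}C=n-1$.

Suppose now that the rank is less than $n-1$ everywhere. Then $\dim A_C\le n-2$. The rank is locally constant on an open dense subset of $\partial_0C$. Near a point $a$ of this subset, the fibre of $\nu_C$ through $a$ is a manifold of positive dimension. It coincides near $a$ with the convex set $\{x\in C:\langle\nu_C(a),x-a\rangle=0\}$. So $a$ is a relative interior point of this set and is not extreme. Thus $\operatorname{ext}C$ is nowhere dense in $\partial C$, and its dimension is at most $n-2$. □

If $C$ is convex and semialgebraic with empty interior, then $\dim\operatorname{ext}C\le n-2$ automatically. Indeed, either $\dim C\le n-2$, or $\dim C=n-1$ and $\operatorname{ext}C$ lies in the relative boundary of $C$.

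## 3 Centres of Semialgebraic Functions

For $X\subset\mathbb R^n$ let $X_\infty\subset\mathbb S$ be the closed set of all limits of $p_k/\|p_k\|$ with $p_k\in X$ and $\|p_k\|\to\infty$. Applying (F2) to the image of $X$ under $p\mapsto p/\sqrt{1+\|p\|^2}$, we see that $\dim X_\infty<\dim X$ for nonempty semialgebraic $X$.

**Proposition 3.1** *Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz and semialgebraic, and let $Y$ be an open dense semialgebraic set on which $f$ is $C^1$. For $M>0$ put*

$$\Pi_M=\{\nabla f(y):y\in Y,\ |Q(y)|\le M\|\nabla f(y)\|\}.$$

*Then $\dim(\Pi_M)_\infty\le n-2$.*

*Proof.* Choose a semialgebraic map $y:\Pi_M\to Y$ with $\nabla f(y(p))=p$ and $|Q(y(p))|\le M\|p\|$. There is an open semialgebraic set $\Pi^0\subset\Pi_M$, possibly empty, on which this map is $C^1$ and such that $X=\operatorname{cl}\Pi_M\setminus\Pi^0$ has dimension at most $n-1$. It suffices to prove that $(\Pi_M)_\infty\subset X_\infty$.

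Assume that $\nu\in(\Pi_M)_\infty\setminus X_\infty$. For some $r\in(0,1/2)$ and $t_0>0$, the connected set $\Gamma=\bigcup_{t>t_0}B(t\nu,2rt)$ misses $X$. It meets $\Pi_M$, so $\Gamma\subset\Pi^0$. On $\Gamma$ the Legendre transform

$$\phi(p)=Q(y(p))=\langle p,y(p)\rangle-f(y(p))$$

satisfies $\nabla\phi(p)=y(p)$ and $|\phi(p)|\le M\|p\|$.

For $t>t_0$ we minimize

$$\phi(p)+\frac{5M}{r^2t}\|p-t\nu\|^2$$

over $\operatorname{cl}B(t\nu,rt)$. Since $|\phi|\le2Mt$ on this ball, the minimum is attained at an interior point $p_t$. Hence $\|y(p_t)\|\le10M/r$. On the other hand, $\|\nabla f(y(p_t))\|=\|p_t\|\to\infty$ as $t\to\infty$. This contradicts the local Lipschitz property. □

**Theorem 3.1** *Let $f:\mathbb R^n\to\mathbb R$ be locally Lipschitz and semialgebraic. Then $C=\operatorname{cl}\operatorname{cen}f$ satisfies (1.2).*

*Proof.* The set $C$ is convex and semialgebraic, and we may assume that it has interior points. Let $x\notin C$. By Proposition 2.1 there are $y_k\in Y$ with $T_{y_k}(x)\to+\infty$. Put $p_k=\nabla f(y_k)$. For every centre $x'$,

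$$\langle p_k,x-x'\rangle=T_{y_k}(x)-T_{y_k}(x')\to+\infty.$$

Thus $\|p_k\|\to\infty$, and any limit point $\nu_x$ of $p_k/\|p_k\|$ satisfies

$$\langle\nu_x,x-x'\rangle\ge0\quad\text{for all }x'\in C.\tag{3.1}$$

Fix $(x_0,\gamma)\in\operatorname{kern}\operatorname{epi}f$. For large $k$,

$$\langle p_k,x_0\rangle-\gamma\le Q(y_k)\le\langle p_k,x\rangle.\tag{3.2}$$

Therefore $\nu_x\in(\Pi_M)_\infty$ whenever $M>\max(\|x\|,\|x_0\|)$.

Now let $x$ tend to $a\in\partial_0C$ from outside $C$. By (3.1), $\nu_x\to\nu_C(a)$. Hence $A_C$ is contained in the union of the closed sets $(\Pi_M)_\infty$, $M=1,2,\dots$. By Proposition 3.1 it has measure zero in $\mathbb S$, so $\dim A_C\le n-2$. It remains to apply Lemma 2.1. □

Neither hypothesis on $f$ can be dropped.

**Example 3.1** Let $C$ be a nonempty closed convex set with distance function $d_C$. Let $f_i=F_i\circ d_C$, where

$$F_1(s)=s(s+\sin s),\qquad F_2(s)=\sqrt{s^2+s}.$$

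The functions $F_1$, $F_2$, $F_1(s)/s$ and $(F_2(s)-\frac12)/s$ are nondecreasing for $s>0$. Since $d_C(\lambda y+(1-\lambda)x)\le\lambda d_C(y)$ for $x\in C$, each point of $C$ is a centre of $f_1$ and of $f_2$.

Let $x\notin C$. Take $y$ on the ray from the nearest point of $C$ through $x$, with $d_C(y)=s>0$. Then $T_y(x)=F_i(s)+F_i'(s)(d_C(x)-s)$. For $i=1$ this equals $s\,d_C(x)$ at odd multiples $s$ of $\pi$. For $i=2$ it tends to $+\infty$ as $s\to0$. Hence $\operatorname{cen}f_1=\operatorname{cen}f_2=C$. The function $f_1$ is $C^1$. The function $f_2$ is continuous, and it is semialgebraic when $C$ is, for instance, a ball.

## 4 Polynomials with Prescribed Minima and Normals

The converse of Theorem 3.1 rests on two lemmas. The first approximates a semialgebraic function by minima of polynomials in one variable, whose degree stays fixed as the error tends to zero. Its proof replaces a system of inequalities by one equation, an idea that goes back to Motzkin [12]. Related representations through minimizers of polynomials appear in [2, 9].

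**Lemma 4.1** *Let $\psi$ be a bounded continuous semialgebraic function on $\mathbb S\times(0,1)$. There are $b>0$ and a polynomial $H(\theta,\sigma,\delta)$ in $\theta\in\mathbb R^n$, $\sigma$, $\delta$ and $1/\delta$ such that, for all sufficiently small $\delta>0$ and all $\theta\in\mathbb S$,*

1) *$H(\theta,\sigma,\delta)\ge\psi(\theta,\delta)$ for every $\sigma\in\mathbb R$;*

2) *$H(\theta,\sigma,\delta)\le\psi(\theta,\delta)+\delta$ for some $\sigma\in[-b,b]$.*

*Proof.* After adding a constant we may assume that $0\le\psi\le b^2-1$. By (F4), the set

$$U=\{(\theta,\sigma,\delta)\in\mathbb S\times\mathbb R\times(0,1):\psi<\sigma^2<\psi+\delta\}$$

is a finite union of sets $U_i$, each defined in $\mathbb S\times\mathbb R\times(0,1)$ by polynomial inequalities $q_{i1}>0,\dots,q_{ik}>0$. We scale these polynomials so that $|q_{ij}|\le1$ on $\mathbb S\times[-b,b]\times[0,1]$.

Put $\sigma_0=\sqrt{\psi+\delta/2}$. By compactness, the semialgebraic function

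$$\delta\mapsto\min_{\theta\in\mathbb S}\max_i\min_jq_{ij}(\theta,\sigma_0(\theta,\delta),\delta)$$

is positive. So by (F3) there is an integer $L$ such that $\mu=\delta^L$ has the following property. For small $\delta$ and every $\theta$ there is an index $i$ with

$$(\theta,\sigma_0,\delta)\in U_i,\qquad\prod_{j=1}^kq_{ij}(\theta,\sigma_0,\delta)\ge2\mu.\tag{4.1}$$

Define

$$u_{i0}=\frac1\mu\prod_{j=1}^kq_{ij}-1,\qquad u_{ij}=\frac{q_{ij}-(1-u_{i,j-1})^2}{\mu}\quad(j=1,\dots,k),$$

$$H=\sigma^2+b^2\prod_i(1-u_{ik})^2.$$

For $|\sigma|\le b$ and $j\ge1$, the bound $q_{ij}\le1$ gives

$$u_{ij}>0\ \Longrightarrow\ q_{ij}>0\ \text{ and }\ u_{i,j-1}>0.\tag{4.2}$$

1) If $\sigma^2\ge\psi$, there is nothing to prove. If $\sigma^2<\psi$, then $|\sigma|\le b$ and the point lies in no $U_i$. By (4.2), $u_{ik}\le0$ for all $i$, so $H\ge b^2\ge\psi$.

2) Fix $\theta$, $\delta$ and $i$ as in (4.1). Let $\alpha$ be the left end of the component of $\{\sigma:(\theta,\sigma,\delta)\in U_i\}$ that contains $\sigma_0$. One of the $q_{ij}$ vanishes at $\alpha$. Hence $u_{i0}(\alpha)=-1$, and (4.2) gives $u_{ij}(\alpha)\le0$ for all $j$.

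We claim that each $u_{ij}$ takes the value $1$ in $(\alpha,\sigma_0]$. For $j=0$ this follows from $u_{i0}(\sigma_0)\ge1$. Suppose that $u_{i,j-1}(\sigma)=1$ at a point of this interval. By (4.2), $u_{i0}(\sigma)>0$, so the product of the numbers $q_{i1},\dots,q_{ik}\in(0,1]$ exceeds $\mu$. Then $q_{ij}>\mu$ and $u_{ij}(\sigma)>1$. The intermediate value theorem proves the claim.

At a point of $(\alpha,\sigma_0]$ where $u_{ik}=1$ we have $H=\sigma^2<\psi+\delta$. □

The second lemma is where the bound $n-2$ is used. Its first step is the classical biduality argument (see [5, Chapter 1]).

**Lemma 4.2** *Let $A\subset\mathbb S$ be a nonempty semialgebraic set with $\dim A\le n-2$. There are a nonzero form $G\ge0$ and a rational $\varepsilon>0$ with the following property, where $V=-\nabla G$. For every $\nu\in\operatorname{cl}A$ and every sufficiently small $\delta>0$ there is $\theta\in\mathbb S$ such that*

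$$G(\theta)=\delta,\qquad\|V(\theta)\|\ge\delta^{1-3\varepsilon},\qquad\left\|\frac{V(\theta)}{\|V(\theta)\|}-\nu\right\|\le\delta^{3\varepsilon}.\tag{4.3}$$

*Proof.* 1) We first find finitely many nonzero forms $g_l$ such that, for each $\nu$ in a dense subset of $A$, there is $y_0\in\mathbb S$ with

$$\nu\in\operatorname{span}\{\nabla g_l(y_0):g_l(y_0)=0\}.\tag{4.4}$$

By (F2) it is enough to do this when $A$ is a smooth manifold. Let $X$ be the set of pairs $(\nu,y)$ such that $\nu\in A$, $y\ne0$, and $y$ is orthogonal both to $\nu$ and to the tangent space of $A$ at $\nu$. Since $\dim A\le n-2$, this is a vector bundle of positive rank over $A$ with its zero section removed. Put $\eta(\nu,y)=y$. Differentiating $\langle\nu,y\rangle=0$ along $X$ shows that $\nu$ is orthogonal to the image of $d\eta$.

For $r\le n-1$ let $X_r$ be the interior of the subset of $X$ on which $d\eta$ has rank $r$. The union of these sets is dense in $X$. If $X_r\ne\emptyset$, then $Z_r=\eta(X_r)$ is a semialgebraic set of dimension $r$, invariant under dilations. Its ideal is therefore generated by finitely many nonzero forms.

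The preimage in $X_r$ of a semialgebraic set of dimension less than $r$ is nowhere dense. So by (F5), for $(\nu,y)$ in a dense subset of $X_r$, the gradients of these forms at $y$ have rank $n-r$. They are orthogonal to the $r$-dimensional image of $d\eta$. Hence they span its orthogonal complement, which contains $\nu$. Collecting the generators for all $r$ gives (4.4), with $y_0=y/\|y\|$.

2) Put $G=\prod_lg_l^2$, and let $\nu$ and $y_0$ satisfy (4.4). Write $\nu=\sum_{l\in I}c_l\nabla g_l(y_0)$, where the gradients are linearly independent, $g_l(y_0)=0$ and $c_l\ne0$ for $l\in I$. Define

$$\Omega=\{y:\|y-y_0\|\le\tfrac12,\ c_lg_l(y)\le0\ \ (l\in I)\},\qquad\varphi(y)=\sum_{l\in I}c_lg_l(y)-\|y-y_0\|^2.$$

By linear independence, $y_0\in\operatorname{cl}\operatorname{int}\Omega$. So $\Omega$ contains points arbitrarily near $y_0$ at which $G>0$. Let $y_k$ maximize $Ge^{k\varphi}$ on $\Omega$. Comparison with those points shows that $G(y_k)>0$ and $\varphi(y_k)\to0$. Since $\varphi\le-\|y-y_0\|^2$ on $\Omega$, we have $y_k\to y_0$.

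No $g_l$ vanishes at $y_k$, so $y_k\in\operatorname{int}\Omega$ for large $k$. Therefore

$$V(y_k)=kG(y_k)\nabla\varphi(y_k),\qquad\nabla\varphi(y_k)\to\nu.$$

By homogeneity, the points $\theta_k=y_k/\|y_k\|$ satisfy

$$G(\theta_k)\to0+,\qquad\frac{G(\theta_k)}{\|V(\theta_k)\|}\to0,\qquad\frac{V(\theta_k)}{\|V(\theta_k)\|}\to\nu.$$

3) Let $\omega(\nu,\delta)$ be the smaller of $1$ and

$$\inf\left\{\left\|\frac{V(\theta)}{\|V(\theta)\|}-\nu\right\|+\frac{\delta}{\|V(\theta)\|}:\theta\in\mathbb S,\ G(\theta)=\delta,\ V(\theta)\ne0\right\}.$$

This function is semialgebraic, and it is $1$-Lipschitz in $\nu$. By step 2 and (F3), it tends to zero as $\delta\to0$ for $\nu$ in a dense subset of $A$. So it tends to zero uniformly on $\operatorname{cl}A$. By (F3) again, $\sup_{\nu\in\operatorname{cl}A}\omega(\nu,\delta)<\delta^{3\varepsilon}$ for some rational $\varepsilon>0$ and all small $\delta$. This yields (4.3). □

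## 5 Polynomials with Prescribed Centres

The map $f\mapsto Q$ multiplies a monomial of degree $j$ by $j-1$. We can therefore choose $Q$ first, provided it has no linear terms, and recover $f$ from it. We choose $Q$ to be much larger than $\|\nabla f\|$ at infinity, except in a thin layer. The variable $\sigma$ of Lemma 4.1 will be the coordinate across this layer.

**Proposition 5.1** *Let $G\ge0$ be a nonzero form with a zero on $\mathbb S$, and let $V=-\nabla G$. Let $\psi$ be a bounded continuous semialgebraic function on $\mathbb S\times(0,1)$. For $x\in\mathbb R^n$ put*

$$\Delta(x)=\limsup_{\theta\in\mathbb S,\ G(\theta)\to0+}\frac{\langle V(\theta),x\rangle-\psi(\theta,G(\theta))}{G(\theta)}.$$

*Then there is a polynomial $f$ such that $x\in\operatorname{cen}f$ whenever $\Delta(x)=-\infty$, and $x\notin\operatorname{cen}f$ whenever $\Delta(x)=+\infty$.*

*Proof.* 1) *Construction.* Take $H$ from Lemma 4.1. Choose an integer $J\ge1$ such that $\delta^JH$ is a polynomial whose degree in $(\theta,\sigma)$ is at most $J$. Put $m=3J+3$ and $N=2Jm$. For $z\in\mathbb R^n$ let

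$$R_0(z)=(\|z\|^2-1)^{2J},\qquad R_1(z,\delta)=\delta^{N-1}H\left(z,\frac{\|z\|^2-1}{\delta^m},\delta\right).$$

Since $N-1-J-mJ\ge1$, the function $R_1$ is a polynomial in $(z,\delta)$ divisible by $\delta$. Its degree in $z$ is at most $2J$, while that of $R_0$ is $4J$.

Let $e$ be the degree of $G$, which is even. Choose an even integer $D\ge2$ such that $D\ge ej$ for each power $\delta^j$ occurring in $R_0(\delta^Ny)$ or $R_1(\delta^Ny,\delta)$. Put

$$c=N(D-1)\int_0^1\lambda^{D-2}(\lambda^2-1)^{2J}\,d\lambda>0,$$

$$R=R_0+cR_1,\qquad P(z,\delta)=\int_0^1\lambda^{D-2}R(\lambda z,\delta)\,d\lambda.$$

The polynomial $P$ has the same monomials as $R$, and

$$(D-1)P+\langle z,\nabla_zP\rangle=R.\tag{5.1}$$

For $\theta\in\mathbb S$ we have $R(\theta,0)=0$, so (5.1) gives

$$\langle\theta,\nabla_zP(\theta,0)\rangle=-c/N.\tag{5.2}$$

With each $y\ne0$ we now associate

$$t=\|y\|,\qquad\theta=y/t,\qquad\delta=G(\theta)=G(y)/t^e,\qquad z=\delta^Ny,$$

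and we define

$$f(y)=t^DP(z,\delta).$$

This is a linear combination of terms $y^\alpha G(y)^j\|y\|^{D-ej}$, with $D-ej$ even and nonnegative. Hence $f$ is a polynomial.

Since $\delta$ is constant on rays, (5.1) gives

$$Q(y)=t^DR(z,\delta).\tag{5.3}$$

Put $W=V(\theta)+e\delta\theta$, so that $\nabla\delta=-W/t$. The chain rule gives

$$t^{-D}\nabla f(y)=\frac{DP\,\theta-(\partial_\delta P)W}{t}+\delta^N\nabla_zP-N\delta^{N-1}\langle\theta,\nabla_zP\rangle W.\tag{5.4}$$

When $\delta>0$ we also put $\sigma=(\|z\|^2-1)/\delta^m$. Then

$$R(z,\delta)=\delta^{N-1}\big(\delta\sigma^{2J}+cH(z,\sigma,\delta)\big).\tag{5.5}$$

2) *Tangent planes in the layer.* Consider a sequence of points $y$ along which

$$\delta\to0+,\qquad\sigma=O(\delta^{-2}).\tag{5.6}$$

Then $\|z-\theta\|=O(\delta^{m-2})$ and $1/t=\delta^N/\|z\|=O(\delta^N)$. By (5.2) and (5.4),

$$t^{-D}\nabla f(y)=\delta^{N-1}\big(cV(\theta)+O(\delta)\big).$$

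The gradient of $H$ in its first argument is $O(\delta^{-3J})$ on the segment from $\theta$ to $z$. As $m-2-3J=1$, we get $H(z,\sigma,\delta)=H(\theta,\sigma,\delta)+O(\delta)$. Together with (5.3) and (5.5), this shows that for fixed $x$

$$T_y(x)=t^D\delta^N\left(c\,\frac{\langle V(\theta),x\rangle-H(\theta,\sigma,\delta)}{\delta}-\sigma^{2J}+O(1)\right).\tag{5.7}$$

The factor $t^D\delta^N=t^{D-1}\|z\|$ tends to $+\infty$.

3) *The case $\Delta(x)=+\infty$.* Take a sequence of points $\theta$ realizing the upper limit, and let $\delta=G(\theta)$. For each of them take $\sigma\in[-b,b]$ from Lemma 4.1, 2). Define $t>0$ by $\delta^{2N}t^2=1+\delta^m\sigma$. The points $y=t\theta$ satisfy (5.6), and (5.7) gives $T_y(x)\to+\infty$. By Proposition 2.1, $x\notin\operatorname{cen}f$.

4) *The case $\Delta(x)=-\infty$.* It suffices to show that $T_y(x)\le0$ for all $y$ outside a bounded set. Assume that $T_y(x)>0$ along a sequence with $t\to\infty$. By (5.3),

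$$R(z,\delta)\le\|x\|\,t^{-D}\|\nabla f(y)\|.\tag{5.8}$$

Note that $\delta$ is bounded. If $\|z\|\to\infty$ along a subsequence, the left side of (5.8) is asymptotic to $\|z\|^{4J}$. By (5.4) the right side is $O(\|z\|^{4J}/t+\|z\|^{4J-1})$, which is impossible.

So $z$ is bounded, and $\delta^N=\|z\|/t\to0$. Now both $R_1$ and the right side of (5.8) tend to zero. Hence $R_0(z)\to0$, that is, $\|z\|\to1$. In particular, $\delta>0$ eventually and $1/t=O(\delta^N)$.

The right side of (5.8) is therefore $O(\delta^{N-1})$, and (5.5) yields

$$\delta\sigma^{2J}=O\big(\delta^{-J}(1+|\sigma|)^J\big).$$

It follows that $\sigma=O(\delta^{-2})$. Thus (5.6) holds and (5.7) applies. Since $H\ge\psi$ and $\Delta(x)=-\infty$, it gives $T_y(x)\to-\infty$, a contradiction. □

We can now prove the main result.

**Theorem 5.1** *Let $n\ge2$ and let $C\subset\mathbb R^n$ be a nonempty closed convex set. The following are equivalent:*

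1) *$C=\operatorname{cen}f$ for a polynomial $f$ on $\mathbb R^n$;*

2) *$C=\operatorname{cl}\operatorname{cen}f$ for a locally Lipschitz semialgebraic function $f:\mathbb R^n\to\mathbb R$;*

3) *$C$ is semialgebraic and $\dim\operatorname{ext}C\le n-2$.*

*If these conditions hold and $\operatorname{int}C\ne\emptyset$, then $\operatorname{int}C$ is also the set of centres of a polynomial.*

*Proof.* Clearly 1) implies 2), and 2) implies 3) by Theorem 3.1. Assume 3). If $C=\mathbb R^n$, take $f=0$. Otherwise we may assume, after a translation, that $0\in C$.

There is a nonempty semialgebraic set $A\subset\mathbb S$ with $\dim A\le n-2$ such that

$$\text{for each }x\notin C\text{ there is }\nu\in A\text{ with }\langle\nu,x\rangle>s_C(\nu).\tag{5.9}$$

Indeed, if $\operatorname{int}C\ne\emptyset$, we take $A=A_C$ and use Lemma 2.1. If $C$ lies in a hyperplane with unit normal $\nu_0$, we take $A=\{\pm\nu_0\}\cup(\mathbb S\cap\nu_0^\perp)$.

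Let $G$, $V$ and $\varepsilon$ be given by Lemma 4.2, and put

$$\psi(\theta,\delta)=\min\Big\{1,\ \delta^{1-\varepsilon}+\max_{x'\in C,\ \|x'\|\le\delta^{-\varepsilon}}\langle V(\theta),x'\rangle\Big\}.$$

This function is semialgebraic and takes values in $[0,1]$. It is continuous, because the intersection of $C$ with a closed ball about the origin depends continuously on the radius. We compute $\Delta$.

Let $x\in C$, and let $\delta=G(\theta)\to0+$. Then $V(\theta)\to0$, since the gradient of $G\ge0$ vanishes at its zeros. Also $\|x\|\le\delta^{-\varepsilon}$ eventually. Hence, for small $\delta$,

$$\psi(\theta,\delta)-\langle V(\theta),x\rangle\ge\delta^{1-\varepsilon}.\tag{5.10}$$

This holds uniformly for $x$ in bounded subsets of $C$. In particular, $\Delta(x)=-\infty$.

Now let $x$ be arbitrary, let $\nu\in\operatorname{cl}A$ satisfy $s_C(\nu)<+\infty$, and choose $\theta$ as in (4.3). Then

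$$\psi(\theta,\delta)\le\|V(\theta)\|\big(s_C(\nu)+2\delta^{2\varepsilon}\big),$$

and so

$$\frac{\langle V(\theta),x\rangle-\psi(\theta,\delta)}{\delta}\ge\frac{\|V(\theta)\|}{\delta}\Big(\langle\nu,x\rangle-s_C(\nu)-(2+\|x\|)\delta^{2\varepsilon}\Big).\tag{5.11}$$

Here $\|V(\theta)\|/\delta\ge\delta^{-3\varepsilon}$. If $x\notin C$, then (5.9) and (5.11) give $\Delta(x)=+\infty$. Proposition 5.1 now provides a polynomial with $\operatorname{cen}f=C$.

For the last assertion we replace $\psi$ by $\psi-\delta^\varepsilon\|V(\theta)\|$. Let $x\in\operatorname{int}C$. Applying (5.10) to the points of $\operatorname{cl}B(x,\delta^\varepsilon)$, we see that still $\Delta(x)=-\infty$.

Let $x\notin\operatorname{int}C$. Approximating $x$ from outside $C$ and using (5.9), we find $\nu\in\operatorname{cl}A$ with $\langle\nu,x\rangle\ge s_C(\nu)$. The bracket in (5.11) now gains the term $\delta^\varepsilon$, so it exceeds $\delta^\varepsilon/2$ for small $\delta$. Hence $\Delta(x)=+\infty$, and Proposition 5.1 applies again. □

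**Corollary 5.1** *A nonempty compact convex set in $\mathbb R^n$, $n\ge2$, is the set of centres of a polynomial if and only if it is the convex hull of a semialgebraic set of dimension at most $n-2$.*

Indeed, a compact convex set is the convex hull of its extreme points, and any set with the same convex hull contains them.

**Remark 5.1** In the plane the compact sets that occur are the points, segments and polygons. In $\mathbb R^3$ they are the convex hulls of compact semialgebraic sets of dimension at most one. Thus a disc is not the set of centres of a polynomial in two variables, while a bounded solid cylinder is the set of centres of a polynomial in three. No strictly convex body occurs in any dimension $n\ge2$.

## 6 Polynomials in Two Variables

The construction of Section 5 comes with no explicit bound on the degree. In the plane the optimal degree can be found, if we ask only for the closure of the set of centres.

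**Theorem 6.1** *Let $C\subset\mathbb R^2$ be a compact convex polygon with nonempty interior. Suppose that its sides have $k$ different directions, parallel sides being counted once. Then the least degree of a polynomial $f$ with $\operatorname{cl}\operatorname{cen}f=C$ is $2k$.*

*Proof.* 1) We have $k\ge2$, and $C$ is the intersection of its $k$ supporting strips parallel to the sides. Write these strips as $\{|\ell_i|\le1\}$, where the affine functions $\ell_i$ have pairwise independent linear parts. Put

$$a=(2k-2)^2-1,\qquad f=\prod_{i=1}^k(1+a\ell_i^2).$$

Then $f(y)\to+\infty$ as $\|y\|\to\infty$, and

$$\frac{T_y(x)}{f(y)}=1-\sum_{i=1}^k\frac{2a\,\ell_i(y)\,(\ell_i(y)-\ell_i(x))}{1+a\ell_i(y)^2}.$$

As a function of $\ell_i(y)$, the $i$-th term of the sum tends to $2$ at infinity and attains the minimum $1-\sqrt{1+a\ell_i(x)^2}$. Along a sequence with $\|y\|\to\infty$, at most one $\ell_i(y)$ can stay bounded, and any one of them can be kept at a prescribed value. Hence

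$$\limsup_{\|y\|\to\infty}\frac{T_y(x)}{f(y)}=\max_i\sqrt{1+a\ell_i(x)^2}-(2k-2).$$

This number is negative for $x\in\operatorname{int}C$ and positive for $x\notin C$. By Proposition 2.1, $\operatorname{int}C\subset\operatorname{cen}f\subset C$.

2) Let $\operatorname{cl}\operatorname{cen}f=C$, where $f$ has degree $d$ and leading form $f_d$. Then $d\ge2$, and

$$T_y(x)=-(d-1)f_d(y)+O(\|y\|^{d-1}).\tag{6.1}$$

Since $f$ has a centre, $f_d\ge0$.

Let $x\notin C$. Select semialgebraically a point $y(t)$ maximizing $T_y(x)$ on the circle $\|y\|=t$. Then $T_{y(t)}(x)\to+\infty$ as $t\to\infty$. By (F3), $y(t)/t$ and $y'(t)$ tend to the same unit vector $\theta$, and (6.1) gives $f_d(\theta)=0$.

Put $p=\nabla f(y(t))$. As in the proof of Theorem 3.1, $\|p\|\to\infty$, and $p/\|p\|$ tends to a vector $\nu_x$ satisfying (3.1). By (3.2), $Q(y(t))=O(\|p\|)$.

We claim that $\langle\nu_x,\theta\rangle=0$. Otherwise the function $F(t)=f(y(t))$ satisfies

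$$F(t)=\langle p,y(t)\rangle-Q(y(t))\sim t\|p\|\langle\nu_x,\theta\rangle,\qquad F'(t)\sim\|p\|\langle\nu_x,\theta\rangle.$$

Then $tF'/F\to1$, so the leading exponent in the Puiseux expansion of $F$ at infinity is $1$. Hence $F'$ is bounded for large $t$, which contradicts $\|p\|\to\infty$.

Thus $f_d$ vanishes on the line orthogonal to $\nu_x$. Let $x$ tend to the midpoint of a side of $C$. By (3.1), $\nu_x$ tends to the outer normal of that side, so $f_d$ vanishes in the direction of the side. Each real linear factor of a nonnegative binary form has even multiplicity. Therefore $d\ge2k$. □

In particular, a polygon obtained from a polynomial of degree $d$ has at most $d$ sides, and this bound is attained for every even $d\ge4$. We finish with the example from the introduction, which shows that the set of centres of a polynomial may be neither open nor closed.

**Example 6.1** For $C=[-1,1]^2$ the construction above gives $f(y)=(1+3y_1^2)(1+3y_2^2)$. For $x=(1,x_2)$,

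$$T_y(x)=-(3y_1-1)^2(1+3y_2^2)+(2+6x_2y_2)(1+3y_1^2).$$

If $x_2\ne0$, this is unbounded above on the line $y_1=1/3$. If $x_2=0$, it is at most $1+6y_1-3y_1^2\le4$. By symmetry,

$$\operatorname{cen}f=(-1,1)^2\cup\{(\pm1,0),(0,\pm1)\}.$$
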